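# Finite state machines at gate speed: recurrent networks of linear size and fan–in two

Claude

*Autonomous unpublished manuscript*

## Abstract

Recurrent networks of fan–in two need $\Theta(m)$ nodes to implement arbitrary $m$–state finite state machines. The construction of Horne and Hush that attains this bound spends $\Theta(\log m)$ time steps on each input symbol, and they asked whether this slowdown can be reduced. It is shown here that it can, with $O(m)$ nodes, even when the fan–out is also limited to two. If the output may lag by $O(\log m)$ steps, a slowdown of three suffices. With unrestricted fan–out the slowdown falls to two, and with fan–in three as well it disappears. If each output is due before the next input is read, a slowdown of $O(\log\log m)$ suffices for every machine and a constant slowdown for almost every machine. Proving that some machines need more than a constant would separate logarithmic space from $NC^1$. Finally, at fan–in two and with no slowdown, a lag of $\log\log m-O(1)$ steps is shown to be unavoidable, however many nodes are used.

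## Keywords

Finite state machines, recurrent neural networks, bounded fan–in, slowdown, pipelining, circuit complexity.

## Nomenclature

| | |
|---|---|
| $m$ | number of states |
| $qu$ | the state reached from $q$ on the word $u$ |
| $B_R(q)$ | the set of states within $R$ transitions of $q$ |
| $T_R(q)$ | the same states, tabulated by input word |
| $s$ | slowdown |
| $D$ | latency |
| $\ell(p)$ | the jump length of state $p$ |
| $[A]$ | 1 if the statement $A$ holds, 0 otherwise |
| log | logarithm base 2 |

## 1 Introduction

A recurrent network that implements a finite state machine (FSM) uses two resources: nodes, and time per input symbol. When the fan–in is bounded, the two appear to conflict. A node of fan–in two can be influenced by only $2^t$ of the values present $t$ steps earlier, so consulting a table of $m$ entries takes about $\log m$ steps. An FSM consults its transition table once per symbol, and each access depends on the one before. The question studied here is whether a network of optimal size must pay this logarithmic price on every symbol.

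The construction in (Minsky, 1967) uses $O(m)$ nodes and one step per symbol, but its fan–in grows with the number of transitions entering a state. It was shown in (Alon et al., 1991) that constant fan–in requires $\Omega(m)$ nodes. Horne and Hush (1996) matched this bound at fan–in two, using $O(\log m)$ steps per symbol. They left open whether an FSM can be simulated at all with less slowdown under this restriction.

Switching theory offers ways of buying speed with extra hardware. Arden (1961) showed that elements with built–in delay can run an FSM at full rate if the output may lag. Ullman and Weiner (1969) realized any FSM without slowdown from $O(m^{1+\log_r4})$ copies of a module with $2r+1$ inputs. In terms of two–input nodes, this gives slowdown $O(c)$ with an exponent of $1+2/c$ in the size. Bounded fan–out was considered in (Weiner and Hopcroft, 1968; Newborn and Arnold, 1972). Block methods (Ladner and Fischer, 1980; Lin and Messerschmitt, 1991; Sateesh et al., 2019) reach any desired rate by computing the effect of a block of input on all states at once, and that result alone occupies $m\log m$ bits. To our knowledge, no earlier construction combines $O(m)$ nodes with a slowdown of $o(\log m)$.

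In this paper we obtain both. Every FSM has a network of $O(m)$ nodes with fan–in two and slowdown two, or with fan–in three and no slowdown, whose output lags by $O(\log m)$ steps. Thus optimal size and optimal rate are compatible. A controller in a feedback loop cannot tolerate any lag, and for that case we achieve slowdown $O(c)$ with $O(m^{1+2^{-c}})$ nodes. The excess in the exponent now falls exponentially in $c$, and the size becomes linear at slowdown $O(\log\log m)$. For almost all machines we obtain linear size, constant slowdown and no lag together. We do not settle whether this holds for every machine, but we show that refuting it would resolve a basic open problem in circuit complexity.

Two ideas are involved. The first is to give each state its own amount of look–ahead. A state with many predecessors is slow to detect, so it makes up the time by jumping several symbols at once. Such states are rare enough that the total cost is linear. The second is to use the resulting network to copy the neighborhood of the current state into a small memory, where transitions can be composed quickly. Look–ahead itself goes back to the work cited above. We also use perfect hashing (Fredman and Komlós, 1984) and repeated doubling of paths (Savitch, 1970).

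## 2 Background

### 2.1 Finite State Machines

**Definition 1** An *FSM* consists of a set $Q$ of $m$ states, an initial state $q_0$, a transition function $\delta:Q\times\{0,1\}\to Q$ and an output function $\lambda:Q\times\{0,1\}\to\{0,1\}$. On input $x_0x_1\cdots$ it visits the states $q_{i+1}=\delta(q_i,x_i)$ and emits $y_i=\lambda(q_i,x_i)$. □

We assume throughout that $m$ is large, since small machines can be padded with unreachable states. The *name* of a state $q$ is its index in binary followed by the bits $\lambda(q,0)$ and $\lambda(q,1)$. The *ball* $B_R(q)$ is the set $\{qu:|u|\le R\}$, which has fewer than $2^{R+1}$ elements. The *table* $T_R(q)$ lists the name of $qu$ for every word $u$ with $|u|\le R$, including the empty word.

### 2.2 Recurrent Neural Networks

We use the single–layer model, and call its time steps *ticks*. The value of a node at tick $t+1$ is a threshold function of the values of its sources at tick $t$. A source is a node or an input line. The values at tick 0 are part of the design. Our constructions use only AND, OR, NOT, copy and constant nodes. A *2–network* is a network of fan–in at most two in which every node and input line has fan–out at most two.

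**Definition 2** A network *implements* an FSM with *slowdown* $s$ and *latency* $D$ if the following holds for every input sequence. When the input line carries $x_i$ at ticks $si,\ldots,si+s-1$ for each $i$, the output node carries $y_i$ at tick $s(i+1)+D$. □

With latency zero, $y_i$ is computed before $x_{i+1}$ is read. The construction of Horne and Hush has $s=O(\log m)$ and $D=0$.

### 2.3 Building Blocks

A binary tree followed or preceded by a chain performs either of the following tasks as a 2–network with $O(k+d)$ nodes and a delay of exactly $d$ ticks:

- forming the OR of $k$ signals, if $d\ge\max(1,\lceil\log k\rceil)$;
- copying a signal to $k$ destinations, if $d\ge\lceil\log k\rceil+1$.

Past values of a signal are read from a *delay line*, a chain of copy nodes each of which can be tapped once. Periodic timing signals come from a ring of copy nodes holding a single 1.

A *circuit* is an acyclic arrangement of NOT gates and two–input AND and OR gates. Its size counts gates, inputs and outputs.

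**Lemma 1** There is a constant $c_1$ with the following property. For every circuit of size $K$ and depth $d$, and every $d'\ge c_1(d+\log K)$, there is a 2–network with $O(Kd')$ nodes whose outputs at tick $t+d'$ are the values of the circuit on its inputs at tick $t$, for all $t$. □

**Proof:** By (Hoover et al., 1984), there is an equivalent circuit of fan–out two, size $O(K)$ and depth $O(d+\log K)$. Put a copy gate on each input, so that each input is read once. Arrange the gates in levels, insert copy nodes in wires that skip levels, and extend all outputs to level $d'$. Q.E.D.

In particular, a circuit of size $O(m^{3/4})$ and depth $O(\log^2m)$ costs only $o(m)$ nodes.

## 3 The case in which the output may lag

### 3.1 Upper Bound

Given a function $\ell$ from states to positive integers, a *pair* is a state $p$ together with a word $u$ of length at most $\ell(p)$. Let $\deg(p)$ be the number of pairs $(p',u)$ with $p'u=p$. The total number of pairs is

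$$E=\sum_p\deg(p)=\sum_p\left(2^{\ell(p)+1}-1\right).$$

We want $\ell(p)$ to be large enough to pay for an OR of $\deg(p)$ signals. Raising $\ell(p)$ raises the degrees of other states, which may then need longer jumps of their own. The following lemma shows that this process stops early.

**Lemma 2** For every FSM there is a function $\ell\ge3$ such that $E\le4096\,m$ and, for all $p$,

$$\deg(p)<3^{\ell(p)-2},\qquad 2^{\ell(p)}=O(m^{2/3}).$$

□

**Proof:** Start with $\ell\equiv3$. As long as some $p$ has $\deg(p)\ge3^{\ell(p)-2}$, increase $\ell(p)$ by one. Degrees never decrease, and they are at least 1 because of the empty word. Hence $3^{\ell(p)-3}\le\deg(p)$ for all $p$ at all times. Since $2<3^{2/3}$,

$$2^{\ell(p)}\le8\deg(p)^{2/3}.\tag{1}$$

By concavity,

$$E\le16\sum_p\deg(p)^{2/3}\le16\,m^{1/3}E^{2/3},$$

so $E\le4096\,m$ at all times. Each increase of $\ell$ increases $E$, so the process stops. The last claim follows from (1) and $\deg(p)\le E$. Q.E.D.

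We next build a network that moves tokens over the state graph. An *instruction* $(S_i,G_i)$ consists of a set $S_i$ of at most one state, the *seed*, and a set $G_i\subseteq\{0,1\}$ of allowed symbols. It is presented as a flag, a name and two bits. The *idle* instruction is $(\emptyset,\emptyset)$. A sequence of instructions defines the sets of occupied states

$$Z_0=S_0,\qquad Z_{i+1}=S_{i+1}\cup\{pa:p\in Z_i,\ a\in G_i\}.$$

**Lemma 3** Let $\mu:Q\to\{1,\ldots,N\}$ be any labelling with $N\le\sqrt m$. There is a 2–network with $O(m)$ nodes which, given $(S_i,G_i)$ at tick $3i$ for each $i\ge0$, outputs the indicator vector of $\mu(Z_i)$ at tick $3i+\Lambda$. Here $\Lambda=O(\log m)$ depends only on $m$. If the fan–out is unrestricted, $3i$ can be replaced by $2i$, and at fan–in three by $i$. □

**Proof:** Take $\ell$ from Lemma 2. Call a word $u=u_1\cdots u_k$ *open at $i$* if $u_j\in G_{i+j-1}$ for all $j$. Then $Z_i$ consists of the states $qu$ such that $q\in S_{i-|u|}$ and $u$ is open at $i-|u|$. Taking all sets with negative index to be empty, define

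$$Y_i=S_i\cup\{pu:\ |u|=\ell(p),\ p\in Y_{i-|u|},\ u\text{ open at }i-|u|\}.\tag{2}$$

We claim that

$$Z_i=\{pu:\ |u|<\ell(p),\ p\in Y_{i-|u|},\ u\text{ open at }i-|u|\}.\tag{3}$$

Induction gives $Y_i\subseteq Z_i$, so the right side is contained in $Z_i$. Conversely, follow an open path from a seed, jumping $\ell(p)$ symbols from the current state $p$ as long as that many remain. Each landing point lies in the corresponding set $Y$, and the last one shows that the end of the path belongs to the right side.

*The loop.* The network has an AND node $e_{p,u}$ for each pair, and maintains

$$e_{p,u}=[\,p\in Y_i\text{ and }u\text{ is open at }i\,]\quad\text{at tick }\Lambda_0+3(i+\ell(p)),\tag{4}$$

where $\Lambda_0=O(\log m)$. Suppose for the moment that we have two kinds of auxiliary signals. A seed node for each $p$ carries $[p\in S_i]$ at tick $\Lambda_0+3i$. A control input of each $e_{p,u}$ carries $[u\text{ is open at }i]$ at tick $\Lambda_0+3(i+\ell(p))-1$.

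For each $p$, form the OR of its seed node and of all $e_{p',u'}$ with $|u'|=\ell(p')$ and $p'u'=p$. By (2), and by (4) for smaller $i$, the OR of their values at tick $\Lambda_0+3i$ is $[p\in Y_i]$. There are at most $\deg(p)+1\le3^{\ell(p)-2}$ of these signals, so the OR can be given delay $2\ell(p)-3$. Copy the result to the fewer than $2^{\ell(p)+1}$ nodes $e_{p,u}$ with delay $\ell(p)+2$. The AND takes one more tick, for a total of $3\ell(p)$. This gives (4), using $O(E)$ nodes.

*The auxiliary signals.* The control input of $e_{p,u}$ depends only on $\ell(p)$ and $u$, so there are $O(m^{2/3})$ different control signals. Each is an AND of $O(\log m)$ instruction bits presented before tick $3(i+\ell(p))$. They are computed from delay lines by Lemma 1 with $o(m)$ nodes, and copied to their destinations with $O(E+m^{2/3}\log m)$ nodes.

For the seed nodes, decode each half of the name into $O(\sqrt m)$ indicator lines, gated by the flag. The seed node of $p$ is the AND of one line from each half. Copying these lines costs $O(m)$ nodes. All the delays involved are $O(\log m)$, and can be padded to agree with a single value $\Lambda_0$.

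*The outputs.* For each label $\nu$ and each $k$ with $1\le k\le\max_p\ell(p)$, form the OR of the nodes $e_{p,u}$ with $\mu(pu)=\nu$ and $\ell(p)-|u|=k$. At tick $\Lambda_0+3(i+k)$, these nodes test exactly the conditions in (3). Give this OR the delay $\Lambda_1-3k$, where $\Lambda_1=O(\log m)$ is sufficiently large, and then take the OR over $k$. The result is $[\nu\in\mu(Z_i)]$. The cost is $O(E+N\log^2m)$, and each $e_{p,u}$ has now been read exactly once.

*Initial values.* Under the idle instruction, the network has a fixed point in which all $e_{p,u}$ and all the OR trees are zero. We start it there. It can then be regarded as having run at all negative ticks, which provides the base of the induction for (4).

Finally, if the fan–out is unrestricted, the copy tree in the loop is omitted. Giving the OR a delay of $2\ell(p)-1$ makes the total $2\ell(p)$. With three–input nodes, an OR of $3^{\ell(p)-2}$ signals can be given delay $\ell(p)-1$, making the total $\ell(p)$. All other parts accept new data at every tick, so the proof is unchanged with the factor 3 in the timing replaced by 2 or 1. Q.E.D.

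We call this network a *token network*.

**Theorem 1** Every $m$–state FSM can be implemented with $O(m)$ nodes and latency $O(\log m)$ by each of the following:

(a) a 2–network with slowdown 3;

(b) a network of fan–in two with slowdown 2;

(c) a network of fan–in three with slowdown 1. □

**Proof:** Use Lemma 3 with $\mu(q)=(\lambda(q,0),\lambda(q,1))$, $G_i=\{x_i\}$, $S_0=\{q_0\}$ and no later seeds. These instructions are produced with constant delay, the flag coming from a node that is 1 at tick 0 and 0 afterwards. Then $Z_i=\{q_i\}$, and $y_i$ is obtained from $\mu(q_i)$ and a delayed copy of $x_i$. Q.E.D.

### 3.2 Lower Bound

The number of nodes in Theorem 1 is optimal, by the counting argument of (Alon et al., 1991). FSMs with $m$ states have $2^{\Omega(m\log m)}$ different behaviors, whereas there are $2^{O(k\log k)}$ networks with $k$ nodes and bounded fan–in. For any prescribed slowdown and latency, therefore, $k=\Omega(m)$.

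The same count shows that the architecture of (Horne and Hush, 1996) cannot be made fast. Suppose that $\lceil\log m\rceil$ state bits are fed back through $d$ layers of fan–in two. Each of the $O(\log m)$ outputs of these layers is a formula with at most $2^d$ leaves in $O(\log m)$ variables. The machine is then described by $O(2^d\log m\log\log m)$ bits, so $d\ge(1-o(1))\log m$. A redundant representation of the state is thus essential for speed.

## 4 Restriction on latency

We now require latency zero. Most nodes of a network of size $m$ are $\Omega(\log m)$ ticks away from the output. Whatever they contribute to $y_i$ must therefore be sent before the last several input symbols are known. Our method is to send the answers for all possible values of those symbols.

### 4.1 Upper Bound

Throughout this section, $3\le R\le(\log m)/200$.

**Definition 3** A *request* for a state consists of a flag and the name of the state. A *look–ahead unit* of radius $R$ and response time $\tau$ is a 2–network that answers a request for $q$ at tick $t$ with $T_R(q)$ at tick $t+\tau$. It may assume that requests arrive at ticks divisible by 3 and at least $\tau$ apart. □

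**Lemma 4** Suppose that an FSM has a look–ahead unit with $K$ nodes, radius $R$ and response time $\tau\le\log^2m$. Then it is implemented by a 2–network with $K+o(m)$ nodes, latency zero and slowdown $O((\tau+\log m)/R)$. □

**Proof:** Let $J=\lfloor R/3\rfloor$. We use two circuits that select parts of a table according to a word of length at most $J$. Each has size $O(\sqrt m)$ and depth $O(\log m)$, and is given a delay $\rho=O(\log m)$, divisible by 3, by Lemma 1. Let $s$ be the least multiple of 3 such that $sJ\ge\tau+3\rho$ and $s\ge s_0$, where $s_0$ is an absolute constant fixed below. Each selecting circuit has its own delay lines, of length $2sJ$, holding past inputs and past outputs of the unit. A ring of length $sJ$ provides the timing.

*Requests.* For $k\ge0$, the state $q_{kJ}$ is requested at tick $skJ+\rho$. Its table arrives at tick $skJ+\rho+\tau$, which is before $s(k+1)J$. At tick $s(k+1)J$, the first circuit takes this table and the word $x_{kJ}\cdots x_{(k+1)J-1}$. It produces the name of $q_{(k+1)J}$ exactly when the next request is due. Requests are $sJ\ge\tau$ ticks apart, as required.

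*Outputs.* For $0\le j\le J$, let $F_j(i)$ be the list of the bits $\lambda(q_iu,a)$ with $|u|=2j$ and $a\in\{0,1\}$. We build stages $J,J-1,\ldots,0$ such that

$$\text{stage }j\text{ carries }F_j(i)\text{ at tick }s(i+j).\tag{5}$$

Write $i=kJ+g$ with $0\le g<J$. Since $g+2J\le R$, the list $F_J(i)$ is part of $T_R(q_{kJ})$, and the word $x_{kJ}\cdots x_{i-1}$ determines which part. At tick $s(i+J)-\rho$, both the table and the word are in the delay lines. Their positions depend only on $g$, which the ring supplies. The second circuit makes the selection, and this gives (5) for $j=J$.

For $j<J$, entry $(u,a)$ of $F_j(i)$ equals entry $(x_{i-2}x_{i-1}u,\,a)$ of $F_{j+1}(i-2)$. By (5), the latter list is available at tick $s(i+j-1)$, which leaves $s$ ticks. Stage $j$ thus consists of $2\cdot4^j$ four–way multiplexers, each of some constant delay $c_2$, with their data inputs delayed by $s-c_2$. Each entry of stage $j+1$ is read by one multiplexer.

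The select bits $x_{i-2}$ and $x_{i-1}$ are needed at tick $s(i+j)-c_2$. This is at least $s(j+1)-c_2$ ticks after they first appear on the input line. Tap them from position $j+1$ of a further delay line, and copy them to the multiplexers. This takes $3j+O(1)$ ticks, so it can be padded to the exact delay needed if $s_0$ is large enough.

A final two–way multiplexer selects $y_i$ from $F_0(i)$ using $x_i$. Both are available at tick $si$, so $y_i$ can be delivered at tick $s(i+1)$. Everything outside the unit uses $o(m)$ nodes.

*Initial values.* Imagine dummy states $q_{-2J},\ldots,q_{-1}$ with arbitrary names, where $q_i$ leads to $q_{i+1}$ on both symbols. Run the part of the network outside the unit from tick $-2sJ$ on input 0. Hand it the tables of $q_{-2J}$ and $q_{-J}$ at the ticks when they are due, both of which are negative. Use the values reached at tick 0 as initial values. The first request that the unit sees is then the one for $q_0$ at tick $\rho$. Statement (5) holds for all $i\ge-2j$, so every $y_i$ with $i\ge0$ is correct. Q.E.D.

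Storing all the tables $T_R(q)$ would multiply the size by about $2^R$. Instead, we generate them on demand with token networks. A *schedule* is a fixed sequence of at most $3R+1$ instructions in which every seed is the requested state $q$ and the last set $G_i$ is empty. We also require that the set $V=\bigcup_iZ_i$ of visited states always lie in $B_{2R}(q)$. Let $W=2^{2R+1}$.

**Lemma 5** For every schedule and every $0\le b\le R$, there is a 2–network with $O(2^bm)$ nodes that answers requests, as in Definition 3, in time $O(\log m)$ with a list of $W$ slots. Each $p\in V$ occupies exactly one slot, which holds $T_b(p)$ and all the bits $[p\in Z_i]$. The other slots are marked empty. □

**Proof:** Let $H=\lceil m^{1/10}\rceil$. A ball $B_{2R}(q)$ has fewer than $2m^{1/100}$ elements. A random map $Q\to\{1,\ldots,H\}$ therefore fails to be injective on it with probability at most $2m^{1/50}/H\le m^{-1/20}$. Since $m\cdot m^{-21/20}<1$, there are maps $h_1,\ldots,h_{21}$ such that each of the $m$ balls is mapped injectively by at least one of them.

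Cut the bit string $T_b(p)$ into $O(2^b)$ pieces of at most $(\log m)/10$ bits. For each $j\le21$ and each piece number $\kappa$, take a token network with the labelling

$$\mu_{j,\kappa}(p)=\big(h_j(p),\ \text{piece }\kappa\text{ of }T_b(p)\big).$$

There are $O(m^{1/5})$ labels, so Lemma 3 applies, and the total size is $O(2^bm)$.

On a request, all these networks receive the schedule, which is generated from delayed copies of the request by Lemma 1 with a delay divisible by 3. At other times they receive the idle instruction. We take the response time to be at least three times the length of the schedule, so that schedules do not overlap. The last instruction removes all tokens.

Delay lines bring together the sets $\mu_{j,\kappa}(Z_i)$ for all $i$, $j$ and $\kappa$. A circuit then does the following.

1. It forms the sets $\mu_{j,\kappa}(V)$ by taking unions over $i$.
2. It chooses the first $j$ for which no set $\mu_{j,\kappa}(V)$ contains two labels with the same hash value. Distinct states have distinct tables, so this condition says exactly that $h_j$ is injective on $V$. Such a $j$ exists because $V\subseteq B_{2R}(q)$.
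3. For each hash value $\eta$ that occurs, it assembles the record of the unique $p\in V$ with $h_j(p)=\eta$. The labels beginning with $\eta$ give the pieces of $T_b(p)$, and $p\in Z_i$ exactly when $\eta$ occurs in $\mu_{j,1}(Z_i)$.
4. It moves this record to the slot whose address is the number of smaller hash values that occur.

Counting $H$ bits takes size $O(H)$ and depth $O(\log H)$ with carry–save adders. Step 2 inspects $O(2^bm^{3/10})$ pairs of labels, and the rest consists of ORs and multiplexers. The circuit has size $O(\sqrt m)$ and depth $O(\log m)$, so Lemma 1 completes the proof. Q.E.D.

The benefit is that a slot has an address of only $O(R)$ bits. Following a pointer between slots takes depth $O(R)$ rather than $\log m$.

**Lemma 6** For $1\le b\le R$, every FSM has a look–ahead unit of radius $R$ with $O(2^bm)$ nodes and response time $O(\log m+R\log(R/b))$. □

**Proof:** Apply Lemma 5 to the schedule with a seed at step 0 only, $G_0=\cdots=G_{R-1}=\{0,1\}$ and $G_R=\emptyset$. Then $V=B_R(q)$.

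If slot $\alpha$ holds $p$ and $|u|\le b$, let $P_u(\alpha)$ be the address of the slot that holds $pu$. Use address 0 if there is no such slot or if $\alpha$ is empty. All these pointers are found in depth $O(\log m)$ by comparing names.

Given $P_u$ for all $|u|\le k$, split each longer word of length at most $\min(2k,R)$ as $uv$ with $|u|,|v|\le k$, and set

$$P_{uv}(\alpha)=P_v(P_u(\alpha)).\tag{6}$$

By induction, $P_w(\alpha)$ is the address of $pw$ whenever $\alpha$ holds a state $p\in B_{R-|w|}(q)$. Indeed, if $w=uv$, then $p\in B_{R-|u|}(q)$ and $pu\in B_{R-|v|}(q)$.

Each use of (6) is a $W$–way multiplexer of size $O(WR)$ and depth $O(R)$. There are at most $2^{R+1}W$ of them, arranged in $\lceil\log(R/b)\rceil$ rounds. The slot $\alpha_0$ of $q$ is the one whose state lies in $Z_0$, and the names in the slots $P_w(\alpha_0)$ form $T_R(q)$. The whole circuit has size $O(\sqrt m)$ and depth $O(\log m+R\log(R/b))$. Apply Lemma 1 to it. Q.E.D.

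**Theorem 2** For every integer $c$ with $1\le c\le\lceil\log\log m\rceil$, every $m$–state FSM is implemented by a 2–network with latency zero, slowdown $O(c)$ and $O(m^{1+2^{-c}})$ nodes. The implied constants are absolute. □

**Proof:** Take $R=\lfloor(\log m)/(200c)\rfloor$ and $b=\lceil R\,2^{-c}\rceil$. Then $2^b\le2m^{2^{-c}}$ and $R\log(R/b)\le Rc\le\log m$. Lemma 6 gives a unit of the stated size with response time $O(\log m)$. Lemma 4 then gives slowdown $O((\log m)/R)=O(c)$. Q.E.D.

For $c=\lceil\log\log m\rceil$ we have $m^{2^{-c}}\le2$, which yields the following.

**Corollary 1** Every $m$–state FSM is implemented by a 2–network with $O(m)$ nodes, latency zero and slowdown $O(\log\log m)$. □

### 4.2 Upper Bound for Almost All Machines

The factor $\log\log m$ comes only from the rounds of doubling in (6). When a ball is a tree, the tokens themselves can report which word leads to each state, and no doubling is needed. Let $R=\lfloor(\log m)/200\rfloor$, and call $q$ *free* if the states $qu$ with $|u|\le2R$ are all distinct.

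**Theorem 3** An FSM in which all but at most $\sqrt m$ states are free is implemented by a 2–network with $O(m)$ nodes, latency zero and slowdown $O(1)$. A uniformly random transition function has this property with probability $1-O(m^{-0.48})$. □

**Proof:** Use the schedule with steps $0,\ldots,3R$, seeds at step 0 and at steps $R+1,\ldots,2R$, and

$$G_R=G_{3R}=\emptyset,\qquad G_{2R}=\{1\},\qquad G_i=\{0,1\}\ \text{otherwise}.$$

Every open path from a seed has length less than $2R$, so $V\subseteq B_{2R}(q)$. Apply Lemma 5 with $b=0$.

Suppose that $q$ is free, and let $p=qu$ with $|u|=k\le R$. Then $u$ is the only word of length at most $2R$ that leads from $q$ to $p$. Among $Z_0,\ldots,Z_R$, the state $p$ therefore lies in $Z_k$ alone, while states outside $B_R(q)$ lie in none of these sets. Moreover, for $1\le j\le k$,

$$p\in Z_{2R+1+k-j}\iff u_j=1.\tag{7}$$

To see this, note that a token reaching $p$ at that step must have started at step $2R+1-j$, where there is a seed. It reads $u$ during steps between $R+1$ and $3R-1$. The only restricted step in this range is $2R$, and at that step it reads $u_j$.

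Hence the slot of $p$ reveals $k$ and, by (7), the word $u$. A circuit of size $O(\sqrt m)$ and depth $O(\log m)$ decodes these words and places each name in its position in $T_R(q)$.

The tables of the states that are not free are stored outright. A circuit of size $O(\sqrt m\,2^R\log m)$ and depth $O(\log m)$ compares the request with their names and substitutes the stored table when there is a match. This gives a look–ahead unit with $O(m)$ nodes and response time $O(\log m)$. By Lemma 4, the slowdown is constant.

For a random transition function, expose the transitions from $q$ in breadth–first order to depth $2R$, stopping when a state is repeated. Fewer than $2^{2R+1}$ transitions are exposed. Each is uniform given the earlier ones, and causes a repetition with probability below $2^{2R+1}/m$. The expected number of states that are not free is thus at most $2^{4R+2}\le4m^{1/50}$. Markov's inequality finishes the proof. Q.E.D.

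### 4.3 An Obstacle to Lower Bounds

One might hope to show that the slowdown in Corollary 1 must grow with $m$. Recall that nonuniform $NC^1$ consists of the problems with fan–in two circuits of logarithmic depth. Whether it contains all problems solvable in logarithmic space is a long–standing open question.

**Theorem 4** If logarithmic space is contained in nonuniform $NC^1$, then every $m$–state FSM is implemented by a 2–network with $O(m)$ nodes, latency zero and slowdown $O(1)$. □

**Proof:** The composition of at most $W$ maps of a $W$–element set, given as tables, can be computed in logarithmic space. Under the hypothesis it has circuits of depth $O(\log W)$, and hence of size $W^{O(1)}$. In the proof of Lemma 6, take $b=1$ and use these circuits to compute each $P_w$ directly from the pointers for the two one–symbol words. Let $R=\lfloor\varepsilon\log m\rfloor$, where the constant $\varepsilon\le1/200$ is small enough that their total size is $O(\sqrt m)$. The unit has $O(m)$ nodes and response time $O(\log m)$, and Lemma 4 applies. Q.E.D.

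## 5 Restriction on slowdown

It remains to consider networks of fan–in two that must accept a new symbol at every tick. In this section the fan–out is unrestricted.

### 5.1 Upper Bound

The following combines the classical block method (Lin and Messerschmitt, 1991) with Lemma 3.

**Theorem 5** Every $m$–state FSM is implemented by a network of fan–in two with slowdown 1, latency $O(\log m)$ and $O(m\log m)$ nodes. □

**Proof:** Cut the input into blocks $v_0,v_1,\ldots$ of length $\beta=\Theta(\log m)$. An *array* holds a name $A_p$ for every state $p$. Under the control of three common lines, it performs one of the following operations for all $p$ at once:

$$A_p\leftarrow\text{name of }p,\qquad A_p\leftarrow A_{\delta(p,0)},\qquad A_p\leftarrow A_{\delta(p,1)}.$$

This takes one three–way multiplexer per bit, so $O(m\log m)$ nodes and three ticks per operation. The first operation, followed by the operations for the symbols of $v$ in reverse order, leaves the name of $pv$ in $A_p$. Since $3(\beta+1)\le4\beta$, four arrays used in rotation keep up with the input. The result for $v_k$ appears at tick $k\beta+\Lambda_2$, for a fixed $\Lambda_2=O(\beta)$.

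At that tick, indicator lines for the pair $(k\bmod4,\,q_{k\beta})$ gate the contents of the arrays. OR trees collect the name of $q_{(k+1)\beta}$, and a decoder turns it into the indicator lines for the next block. This loop has $O(m\log m)$ nodes and a delay $\Theta(\log m)$ that does not depend on $\beta$. Choose $\beta$ equal to this delay, and start the loop with a single timed pulse for $q_0$.

Finally, two token networks running at two ticks per step take the blocks in turn. Each block is replayed from the seed $q_{k\beta}$ as in Theorem 1, with the last set of allowed symbols made empty. Delay lines of length $O(\log m)$ and multiplexers driven by a ring feed the blocks to the arrays and token networks, and put the outputs back in order. Q.E.D.

### 5.2 Lower Bound

At this rate some latency is unavoidable, for a reason that has nothing to do with the number of nodes.

**Theorem 6** There is an $m$–state FSM for which every implementation with fan–in two and slowdown 1 has latency at least $\log\log m-O(1)$. □

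**Proof:** Consider formulas in $z_1,\ldots,z_d$ built from arbitrary gates with at most two inputs. If a formula has $n_j$ leaves labelled $z_j$, define its *cost* to be

$$w=\sum_{j\le d}(d-j+1)\,n_j.$$

In a formula for a nonconstant function, constants and one–input gates can be absorbed without raising the cost, leaving at most one negation at the root. Write the result in prefix notation. Use five bits for a gate, one bit plus $d-j+1$ unary bits for a leaf $z_j$, and one bit for the negation. There are at most $w$ leaves, so the code has at most $7w-4$ bits. Hence fewer than $2^{2^d-3}$ nonconstant functions have formulas of cost at most $2^d/7$. For every $d\ge1$ we may therefore fix a nonconstant function $f_d$ all of whose formulas cost more than $2^d/7$.

Let $L=\lfloor\log m\rfloor$. Choose $f(z_1,\ldots,z_L)$ so that, for each $1\le d<L$, it reduces to $f_d$ when $z_{d+1}=1$ and $z_{d+2}=\cdots=z_L=0$. Put $z_j=x_{L-j}$. A binary tree of $2^L-1$ states, followed by a sink, gives an FSM with at most $m$ states in which $y_{L-1}=f$.

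Suppose that a network of fan–in two implements this machine with slowdown 1 and latency $D$. Set all inputs after $x_{L-1}$ to zero, and unfold the value of the output node at tick $L+D$ into a formula for $f$. Since $z_j$ is on the input line only at tick $L-j$, all of its $n_j$ leaves are at depth $D+j$. Kraft's inequality gives

$$\sum_j n_j2^{-j}\le2^D.$$

On the other hand, restricting the formula to $f_d$ gives

$$\sum_{j\le d}(d-j+1)\,n_j>\frac{2^d}{7}\qquad(1\le d<L).$$

Divide by $2^d$ and sum over $d$ to obtain

$$\frac{L-1}{7}<\sum_jn_j2^{-j}\sum_{k\ge0}(k+1)2^{-k}\le4\cdot2^D.$$

Thus $D>\log\big((L-1)/28\big)$. Q.E.D.

In particular, Theorem 2 cannot hold with slowdown 1, whatever number of nodes is allowed.

## 6 Summary

The logarithmic slowdown in networks of bounded fan–in is not the price of optimal size. Table 1 collects the upper bounds.

| Machines | Fan–in | Fan–out | Nodes | Slowdown | Latency | Source |
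|---|---|---|---|---|---|---|
| all | 2 | any | $O(m)$ | $O(\log m)$ | 0 | Horne and Hush |
| all | 2 | 2 | $O(m)$ | $O(\log\log m)$ | 0 | Corollary 1 |
| all | 2 | 2 | $O(m^{1+2^{-c}})$ | $O(c)$ | 0 | Theorem 2 |
| almost all | 2 | 2 | $O(m)$ | $O(1)$ | 0 | Theorem 3 |
| all | 2 | 2 | $O(m)$ | 3 | $O(\log m)$ | Theorem 1 |
| all | 2 | any | $O(m)$ | 2 | $O(\log m)$ | Theorem 1 |
| all | 3 | any | $O(m)$ | 1 | $O(\log m)$ | Theorem 1 |
| all | 2 | any | $O(m\log m)$ | 1 | $O(\log m)$ | Theorem 5 |

Table 1: Implementations of $m$–state FSMs with bounded fan–in.

These results are asymptotic. The constants are large, and the model does not charge for the length of wires.

Two questions remain open. The first is whether the slowdown in Corollary 1 can be made constant for every machine. By Theorem 4, a negative answer would separate logarithmic space from $NC^1$. The second concerns fan–in two with no slowdown. There the number of nodes lies between $\Omega(m)$ and $O(m\log m)$, and the latency between $\log\log m-O(1)$ and $O(\log m)$.

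## References

Alon, N., Dewdney, A., and Ott, T. (1991). Efficient simulation of finite automata by neural nets. *Journal of the ACM*, 38(2):495–514.

Arden, D. (1961). Delayed–logic and finite–state machines. In *Proceedings of the Second Annual Symposium on Switching Circuit Theory and Logical Design*, pages 133–151.

Fredman, M. and Komlós, J. (1984). On the size of separating systems and families of perfect hash functions. *SIAM Journal on Algebraic and Discrete Methods*, 5(1):61–68.

Hoover, H., Klawe, M., and Pippenger, N. (1984). Bounding fan–out in logical networks. *Journal of the ACM*, 31(1):13–18.

Horne, B. and Hush, D. (1996). Bounds on the complexity of recurrent neural network implementations of finite state machines. *Neural Networks*, 9(2):243–252.

Ladner, R. and Fischer, M. (1980). Parallel prefix computation. *Journal of the ACM*, 27(4):831–838.

Lin, H.-D. and Messerschmitt, D. (1991). Finite state machine has unlimited concurrency. *IEEE Transactions on Circuits and Systems*, 38(5):465–475.

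Minsky, M. (1967). *Computation: Finite and Infinite Machines.* Prentice–Hall, Englewood Cliffs.

Newborn, M. and Arnold, T. (1972). Universal modules for bounded signal fan–out synchronous sequential circuits. *IEEE Transactions on Computers*, C–21(1):63–79.

Sateesh, V., Mckeon, C., Winograd, J., and DeHon, A. (2019). Pipelined parallel finite automata evaluation. In *Proceedings of the IEEE International Conference on Field–Programmable Technology*.

Savitch, W. (1970). Relationships between nondeterministic and deterministic tape complexities. *Journal of Computer and System Sciences*, 4(2):177–192.

Ullman, J. and Weiner, P. (1969). Uniform synthesis of sequential circuits. *Bell System Technical Journal*, 48(5):1115–1127.

Weiner, P. and Hopcroft, J. (1968). Bounded fan–in, bounded fan–out uniform decompositions of synchronous sequential machines. *Proceedings of the IEEE*, 56(7):1219–1220.
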